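# A Perceptron-Style Proof of Last-Iterate Convergence with Optimism in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive CFR$^+$ (PCFR$^+$) was recently shown to converge in the last iterate to the Nash equilibrium of every perturbed regularized extensive-form game, from any initialization and with any step size. The existing proof analyzes optimistic mirror descent for small step sizes and then reaches the other step sizes by rescaling. We give a short, self-contained proof that needs neither stage. Let $S_T$ be the sum of the squared distances from the first $T$ iterates to the equilibrium. The norm of the cumulative regret vector is at least a constant times $S_T$ and at most a constant times $\sqrt{1+S_T}$. Hence $S_T$ is bounded, as in the perceptron convergence theorem. A few more lines cover CFR$^+$, give constant regret, and allow any step sizes that stay between two positive constants.

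## 1. Introduction

Extensive-form games (EFGs) describe sequential interaction under imperfect information. Their Nash equilibria (NEs) are usually computed by counterfactual regret minimization (CFR) (Zinkevich et al., 2007) or its variants CFR$^+$ (Tammelin, 2014) and PCFR$^+$ (Farina et al., 2021). The classical guarantees for these methods concern the average strategy, and the current strategy need not converge.

The reward transformation (RT) framework addresses this by adding a quadratic regularizer to the payoff and a lower bound on every action probability. For the resulting games, Meng et al. (2025) prove last-iterate convergence of CFR$^+$. Anonymous (n.d., Thm 5.1), hereafter the *source paper*, proves it for PCFR$^+$. In this setting the algorithms are called RTCFR$^+$ and RTPCFR$^+$. Both proofs build a Bregman potential that works only for a small step size, and then show that the step size can be absorbed into the initialization. This suggests a question: *can convergence be read directly from the regret vector, with no condition on the step size at any point?*

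It can. Stack the cumulative regrets of both players into one vector $z^T$, and let $S_T=\sum_{t\le T}\|x^t-x^*\|^2$. For a fixed vector $w$ and a constant $C$, we show that

$$\langle w,z^T\rangle\ \ge\ \eta\mu S_T\qquad\text{and}\qquad\|z^T\|^2\ \le\ C(1+S_T),$$

where $\eta$ is the step size and $\mu$ the regularization weight. The Cauchy–Schwarz inequality then bounds $S_T$. This is the perceptron argument of Block (1962) and Novikoff (1962), with $S_T$ in place of the number of mistakes.

**Our contributions** are the following. (1) We prove Theorem 5.1 of the source paper in full, together with its non-predictive case, from two elementary lemmas that are also proved here. (2) We deduce constant regret in these games, where the source paper states $O(\sqrt T)$. (3) We apply the same proof to variable step sizes and to discounting.

## 2. Related Work

**Last-Iterate Convergence in Perturbed Regularized EFGs.** Liu et al. (2023) treat CFR with a mirror-descent local minimizer. The closest works are Meng et al. (2025, Thm 4.1) and the source paper, whose Appendix E is the only earlier proof for PCFR$^+$ that we know. We share three ingredients with them: strong monotonicity, Lipschitz continuity of the instantaneous regrets, and the CFR regret decomposition. Our Lemma A.1 is that known decomposition (Zinkevich et al., 2007; for the exact form, Meng et al., 2025, Lemma 4.3). The idea of comparing instantaneous regrets with their value at the NE is also from Meng et al.

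**Norms of Regret Vectors.** Tracking the squared norm of the regret vector is the classical analysis of regret matching (Blackwell, 1956; Hart & Mas-Colell, 2000). Our Lemma A.2 is a predictive version of that step. Regret bounds of the form it implies were derived through mirror descent by Farina et al. (2021, Thm 3) and the source paper (Thm 5.3). Zhang et al. (2025, Eq. (5)) use an analogous norm bound for a modified algorithm, and interpret the CFR decomposition as a weighted Minty condition.

Self-bounding arguments on the regret norm appear in Sullins & Kash (2026) for that modified algorithm, and in Dewasurendra & Jayawardhana (2026) for potential games. Nguyen et al. (2026) analyze alternating variants through the same norm. These works concern other algorithms or other classes of games.

## 3. Preliminaries

The norm $\|\cdot\|$ is Euclidean. Inequalities between vectors and the positive part $[\cdot]^+$ are coordinatewise, and $\mathbf 1$ is the all-ones vector.

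**Extensive-form games.** Fix a finite two-player zero-sum EFG with perfect recall. Let $\mathcal I$ be the set of information sets (infosets) of both players, and let $A(I)$ be the actions at $I$. The set of sequences is $\Sigma=\{(I,a):I\in\mathcal I,\ a\in A(I)\}$. Each infoset $I$ has a unique parent $\rho_I$, which is the last sequence played by its owner before $I$, or $\varnothing$ if there is none. For $u\in\mathbb R^\Sigma$, write $u(I)=(u(I,a))_{a\in A(I)}$, and let $u_0,u_1$ be the parts of $u$ belonging to the two players.

**Sequence-form and behavioral strategies.** A behavioral profile $\hat\sigma$ assigns a probability vector $\hat\sigma(I)$ to every infoset. Its sequence form $x\in\mathbb R^\Sigma$ is defined by $x(I)=x(\rho_I)\hat\sigma(I)$, with the convention $x(\varnothing)=1$. The expected loss of player 0 is $x_0^\top\boldsymbol Ax_1$, where $\boldsymbol A$ is the payoff matrix.

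## 4. Optimization Objective

**Perturbed Regularized Extensive-Form Games.** For $\gamma>0$, the profiles that play every action with probability at least $\gamma$ form the compact convex set

$$\mathcal X^\gamma=\{x\in\mathbb R^\Sigma:\ \langle x(I),\mathbf 1\rangle=x(\rho_I),\ \ x(I)\ge\gamma x(\rho_I)\mathbf 1\ \text{ for all }I\}=\mathcal X_0^\gamma\times\mathcal X_1^\gamma .$$

It is nonempty exactly when $\alpha_I:=\gamma|A(I)|\le1$ for all $I$, which we assume. Its points have positive coordinates. Given $\mu>0$ and a reference profile $r$, the game to be solved is

$$\min_{x_0\in\mathcal X_0^\gamma}\ \max_{x_1\in\mathcal X_1^\gamma}\ f(x_0,x_1):=x_0^\top\boldsymbol Ax_1+\frac\mu2\|x_0-r_0\|^2-\frac\mu2\|x_1-r_1\|^2.\tag{1}$$

Let $x^*$ be its unique NE. The players' loss gradients are $\ell(x)=(\boldsymbol Ax_1,-\boldsymbol A^\top x_0)+\mu(x-r)$. The part involving $\boldsymbol A$ is skew-symmetric, and first-order optimality gives $\langle\ell(x^*),x-x^*\rangle\ge0$. Hence, for $x\in\mathcal X^\gamma$,

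$$\langle\ell(x),x-x^*\rangle=\langle\ell(x^*),x-x^*\rangle+\mu\|x-x^*\|^2\ \ge\ \mu\|x-x^*\|^2.\tag{2}$$

**Counterfactual Regrets.** For $x\in\mathcal X^\gamma$, write its behavioral strategy as

$$\hat\sigma(I)=x(I)/x(\rho_I)=(1-\alpha_I)\sigma(I)+\gamma\mathbf 1,\tag{3}$$

where $\sigma(I)$ is a probability vector. The counterfactual values $v$ and the instantaneous regret vector $m(x)\in\mathbb R^\Sigma$ are

$$v(I,a)=-\ell(x)(I,a)+\sum_{J:\,\rho_J=(I,a)}\langle v(J),\hat\sigma(J)\rangle,\qquad m(x)(I)=v(I)-\langle v(I),\sigma(I)\rangle\mathbf 1.\tag{4}$$

The values use $\hat\sigma$ and the centering uses $\sigma$, as in Eq. (21) of the source paper and Eq. (4) of Meng et al. (2025). If $\alpha_I=1$, play at $I$ is forced whatever the regrets are. We then set $m(x)(I)=0$, which changes no iterate $x^t$ below.

## 5. Convergence Analysis of RTPCFR$^+$

RTPCFR$^+$ takes a step size $\eta>0$, initial cumulative regrets $z^0\ge0$, and an initial prediction $m^0\in\mathbb R^\Sigma$. For $t\ge1$ it computes

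$$\theta^t=[z^{t-1}+\eta m^{t-1}]^+,\qquad\sigma^t(I)=\frac{\theta^t(I)}{\langle\theta^t(I),\mathbf 1\rangle},\qquad m^t=m(x^t),\qquad z^t=[z^{t-1}+\eta m^t]^+.\tag{5}$$

Here $x^t\in\mathcal X^\gamma$ is obtained from $\sigma^t$ through (3), and $\sigma^t(I)$ is an arbitrary probability vector if $\theta^t(I)=0$. This is the closed form of Eq. (8) of the source paper, where $z^t$ is written $\hat\theta^t$. RTCFR$^+$ is the same rule with $\theta^t=z^{t-1}$.

In both algorithms $\theta^t(I)$ is a multiple of $\sigma^t(I)$, which is orthogonal to $m^t(I)$ by (4). Therefore

$$\langle\theta^t,m^t\rangle=0.\tag{6}$$

### 5.1. Last-Iterate Convergence with Optimism

**Theorem 5.1.** *Let $\gamma>0$ and $\mu>0$. For every initialization and every $\eta>0$, the iterates of RTPCFR$^+$ satisfy $\sum_{t\ge1}\|x^t-x^*\|^2<\infty$. In particular, $x^t$ converges to the NE of (1).*

The source paper also claims the non-predictive case, which is the theorem of Meng et al. (2025).

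**Proposition 5.2.** *The conclusion of Theorem 5.1 also holds for RTCFR$^+$.*

Both proofs are in Appendix B.

*Remark 5.3 (Comparison with the earlier proof).* The following steps of the source paper's proof are no longer needed:

1. the Bregman inequality for the two updates and the four-term splitting built on it (its Lemma D.1 and Eqs. (26)–(31));
2. the sign condition $m(x^*)\le0$ (its Lemma D.5);
3. the restriction to small $\eta$ and the balancing of coefficients (its Eqs. (34)–(35));
4. the rescaling induction that removes this restriction (its Claim E.3).

Lemma A.2 and one use of Cauchy–Schwarz replace all four. Separately, we obtain the Lipschitz constant of $m$ by compactness. The source paper computes an explicit constant, which the theorem does not require.

### 5.2. Average-Iterate Convergence

The proof shows that $z^T$ stays bounded, and this controls the regret $R_i^T=\max_{y_i\in\mathcal X_i^\gamma}\sum_{t\le T}\langle\ell_i(x^t),x_i^t-y_i\rangle$ of each player.

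**Corollary 5.4.** *Under the assumptions of Theorem 5.1, both algorithms satisfy $\sup_TR_i^T<\infty$ for $i=0,1$. The duality gap in (1) of the average of $x^1,\dots,x^T$ is $O(1/T)$.*

The proof is in Appendix C. The constants depend on the game, $\gamma$, $\mu$, $\eta$ and the initialization.

## 6. Convergence Analysis of RTPDCFR$^+$

The discounted algorithm RTPDCFR$^+$ uses factors $\lambda_t>0$ and the updates

$$\theta^t=[\lambda_tz^{t-1}+m^{t-1}]^+,\qquad z^t=[\lambda_tz^{t-1}+m^t]^+.\tag{7}$$

Multiplying $\theta^t$ and $z^t$ by $\eta_t=(\lambda_1\cdots\lambda_t)^{-1}$ leaves the strategies unchanged. It turns (7) into (5) with step size $\eta_t$ in round $t$.

**Theorem 6.1.** *Theorem 5.1 remains true if round $t$ of (5) uses any step size $\eta_t\in[a,b]$, where $0<a\le b<\infty$. In particular, it holds for RTPDCFR$^+$ with $\lambda_t=t^q/(1+t^q)$ and $q>1$.*

The proof is in Appendix D. The range $q>1$ contains every exponent reported in the source paper's experiments.

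*Remark 6.2.* Appendix G of the source paper treats non-increasing step sizes with a positive limit, which Theorem 6.1 includes. Its own Theorem 6.1 is worded for (7) with any bounded non-decreasing $\lambda_t$, and that wording is too broad. If $\lambda_t\equiv2$, the steps $\eta_t=2^{-t}$ are summable. Since $m$ is bounded, a start at $z^0=K\mathbf 1$ with large $K$ keeps every $\sigma^t$ within $O(1/K)$ of uniform play, wherever the NE lies.

## 7. Conclusions

In a perturbed regularized EFG, the norm of the PCFR$^+$ regret vector grows at least linearly in the accumulated squared error and at most like its square root. Both quantities must therefore stay bounded, whatever the step size and initialization. Like the theorem it reproves, this argument concerns simultaneous updates with fixed $\gamma$, $\mu$ and $r$, and it gives no rate for the last iterate.

## A. Auxiliary Results

**Lemma A.1** (Regret decomposition). *For $y\in\mathcal X^\gamma$, define $w_y\ge0$ by $w_y(I)=y(I)-\gamma y(\rho_I)\mathbf 1$. Then, for all $x\in\mathcal X^\gamma$,*

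$$\langle\ell(x),x-y\rangle=\langle w_y,m(x)\rangle .$$

*Proof.* Put $u=y-x$, so that $u(\varnothing)=0$. Multiply the recursion for $v(I,a)$ in (4) by $u(I,a)$ and sum over $\Sigma$. Each infoset has one parent, so

$$\langle\ell(x),x-y\rangle=\sum_I\big\langle v(I),\,u(I)-u(\rho_I)\hat\sigma(I)\big\rangle=\sum_I\big\langle v(I),\,y(I)-y(\rho_I)\hat\sigma(I)\big\rangle,$$

where the second equality uses $x(I)=x(\rho_I)\hat\sigma(I)$. By (3) and $\langle w_y(I),\mathbf 1\rangle=(1-\alpha_I)y(\rho_I)$,

$$y(I)-y(\rho_I)\hat\sigma(I)=w_y(I)-\langle w_y(I),\mathbf 1\rangle\,\sigma(I).$$

By (4), the inner product of this vector with $v(I)$ is $\langle w_y(I),m(x)(I)\rangle$. (If $\alpha_I=1$, both are zero because $w_y(I)=0$.) $\square$

**Lemma A.2** (One predictive step). *Let $z,p,g\in\mathbb R^n$ and $\theta=[z+p]^+$. If $\langle\theta,g\rangle=0$, then*

$$\|[z+g]^+\|^2\le\|z\|^2+\|g-p\|^2.$$

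*Proof.* Put $d=g-p$. Then $z+g\le\theta+d$, and $\|\theta\|^2=\langle\theta,z+p\rangle=\langle\theta,z\rangle-\langle\theta,d\rangle$. Using these two facts in turn,

$$\|[z+g]^+\|^2\le\|\theta+d\|^2=2\langle\theta,z\rangle-\|\theta\|^2+\|d\|^2\le\|z\|^2+\|d\|^2.\qquad\square$$

## B. Proof for the Last-Iterate Convergence of RTPCFR$^+$

*Proof of Theorem 5.1.* Let $w=w_{x^*}$, $m^*=m(x^*)$ and $S_T=\sum_{t=1}^T\|x^t-x^*\|^2$.

**(I) Lower bound on $\|z^T\|$.** By (5), $z^t\ge z^{t-1}+\eta m^t$, so $z^T\ge\eta\sum_{t=1}^Tm^t$. Since $w\ge0$, Lemma A.1 and (2) give

$$\|w\|\,\|z^T\|\ \ge\ \langle w,z^T\rangle\ \ge\ \eta\sum_{t=1}^T\langle w,m^t\rangle\ \ge\ \eta\mu S_T.\tag{8}$$

**(II) Upper bound on $\|z^T\|$.** By (3) and (4), each entry of $m(x)$ is a polynomial in the coordinates of $x$ and their reciprocals. So $m$ is smooth on the open positive orthant, and hence $\kappa$-Lipschitz, for some $\kappa$, on the compact convex subset $\mathcal X^\gamma$.

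By (6), Lemma A.2 applies to $(z,p,g)=(z^{t-1},\eta m^{t-1},\eta m^t)$. Sum it over $t$ and use $\|m^t-m^{t-1}\|^2\le2\|m^t-m^*\|^2+2\|m^{t-1}-m^*\|^2$ to get

$$\|z^T\|^2\ \le\ \|z^0\|^2+\eta^2\sum_{t=1}^T\|m^t-m^{t-1}\|^2\ \le\ B+4\eta^2\kappa^2S_T,\tag{9}$$

where $B=\|z^0\|^2+2\eta^2\|m^0-m^*\|^2$.

Together, (8) and (9) give

$$\eta^2\mu^2S_T^2\ \le\ \|w\|^2\,(B+4\eta^2\kappa^2S_T)\qquad\text{for all }T.$$

The left side is quadratic in $S_T$ and the right side is affine, with coefficients independent of $T$. Hence $S_T$ is bounded, and $x^t\to x^*$. $\square$

*Proof of Proposition 5.2.* Inequality (8) is unchanged. Put $c=\eta m^*$ and $g=\eta m^t$. Now (6) reads $\langle z^{t-1},g\rangle=0$. Each coordinate of $z^t$ equals either that of $z^{t-1}+g$ or zero, so

$$\|z^t-c\|^2\le\|z^{t-1}+g-c\|^2+\|c\|^2=\|z^{t-1}-c\|^2+\|g-c\|^2 .$$

Summing gives $\|z^T\|\le\|c\|+(\|z^0-c\|^2+\eta^2\kappa^2S_T)^{1/2}$. With (8), this again bounds $S_T$. $\square$

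## C. Proof for the Average-Iterate Convergence

*Proof of Corollary 5.4.* Since $S_T$ is bounded, the upper bounds in Appendix B give $Z:=\sup_T\|z^T\|<\infty$. The recursion (4) links only infosets of the same player, so the proof of Lemma A.1 applies to each player's coordinates separately. As $0\le w_y\le\mathbf 1$, every $y\in\mathcal X^\gamma$ satisfies

$$\sum_{t=1}^T\langle\ell_i(x^t),x_i^t-y_i\rangle=\Big\langle(w_y)_i,\sum_{t=1}^Tm_i^t\Big\rangle\le\frac{\langle(w_y)_i,z_i^T\rangle}{\eta}\le\frac{\sqrt{|\Sigma|}\,Z}{\eta}.$$

Let $\bar x$ be the average of $x^1,\dots,x^T$. Because $f$ is convex–concave,

$$f(\bar x_0,y_1)-f(y_0,\bar x_1)\le\frac1T\sum_{t=1}^T\langle\ell(x^t),x^t-y\rangle\le\frac{2\sqrt{|\Sigma|}\,Z}{\eta T}.\qquad\square$$

## D. Proof for the Last-Iterate Convergence of RTPDCFR$^+$

*Proof of Theorem 6.1.* We now have $z^T\ge\sum_{t=1}^T\eta_tm^t$, and each $\langle w,m^t\rangle$ is at least $\mu\|x^t-x^*\|^2$. Hence $\|w\|\,\|z^T\|\ge a\mu S_T$. Lemma A.2 with $p=\eta_tm^{t-1}$ and $g=\eta_tm^t$ gives (9) with $b$ in place of $\eta$. These two bounds force $S_T$ to be bounded, as before.

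For $\lambda_t=t^q/(1+t^q)$ with $q>1$, the step sizes are $\eta_t=\prod_{s\le t}(1+s^{-q})$. They lie between $1$ and $\exp\big(\sum_{s\ge1}s^{-q}\big)<\infty$. $\square$
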